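# Efficient Replicable Learning without Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replicable learner returns the same hypothesis on independent samples, provided the runs share their coins. A list-replicable learner shares nothing. It returns one of $L$ hypotheses determined by the distribution, with $L$ independent of the accuracy. The two notions are known to define the same learnable classes, but the proof uses exponentially long lists and inefficient algorithms.

We show that over $\{0,1\}^d$ they are equivalent in polynomial time, with lists of size $\mathrm{poly}(d)$. The transformation uses one advice string per dimension, which a standard derandomization assumption removes. We also prove that every finite class $H$ on a domain $X$ has list size $O(\log^2|H|\log|X|)$, and we give a deterministic polynomial-time learner for parities with the optimal list size $d+1$. Finally, assuming subexponentially secure one-way functions, we exhibit a class with list size $2$ on which efficient learners need lists of size $d^{\Omega(1)}$.

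## 1 Introduction

Two groups that run the same learning procedure on independent data would like to obtain the same model. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] formalized this goal by letting the groups agree on a random seed.

**Definition 1.1 (Replicability; [ILPS22]).** An $m$-sample algorithm $\mathcal A$ is $\rho$-replicable under $P$ if $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$, where $S,S'\sim P^m$ and the seed $r$ are independent.

If the groups cannot coordinate, agreement with high probability is generally impossible [CMY23, DPVV23]. One can still ask that only a few outcomes occur.

**Definition 1.2 (List Replicability; [CMY23, DPVV23]).** A learner for a class $\mathscr C$ is $(\alpha,\beta,L)$-list-replicable if, for every realizable distribution $P$, there is a set of at most $L$ hypotheses, each of error at most $\alpha$, that contains the output with probability at least $1-\beta$. The *list replicability number* $\mathrm{LR}(\mathscr C)$ is the least $L$ for which such a learner exists for all $\alpha,\beta>0$.

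List replicability is equivalent to global stability [CMY23], the notion behind the proof that online learnability implies private learnability [BLM20]. Statistically, both definitions above are characterized by finite Littlestone dimension [BLM20, GKM21, BGH+23, KKMV23, CMY23].

Kalavasis, Karbasi, Velegkas and Zhou [KKVZ24] asked which equivalences of this kind survive in polynomial time. They compared replicability with online, private and statistical query (SQ) learning. They did not study list replicability, and to our knowledge its computational relation to replicability has remained open.

### 1.1 Our Contributions

Our approach resembles the two-stage design that [KKVZ24] use for one-way sequences and for their lifting theorem. They first pass from the sample to a canonical object describing the distribution, namely a quantile or a decomposition into subcubes. They then derive the hypothesis from that object, by computing forward or by calling a base learner on each piece. Their first stage consumes shared randomness. We find canonical objects that can be reached without it.

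**Replicability & List Replicability.**

> Q1. *Does efficient replicable learning imply efficient learning with short lists?*

**Theorem 1.3 (Informal, see Theorem 2.1).** A class over $\{0,1\}^d$ is efficiently replicably learnable if and only if it is efficiently list-replicably learnable with list size $\mathrm{poly}(d)$, independent of accuracy and confidence. This holds unconditionally for learners with advice. It holds for uniform learners if $\mathsf E$ requires exponential-size circuits.

For example, the theorem covers every efficiently SQ-learnable class, since these are efficiently replicable [ILPS22]. Lists of size $q+1$ were known for $q$ *non-adaptive* queries [DPVV23], while rounding $q$ adaptive queries one at a time gives $2^q$.

**List Replicability of Finite Classes.** The general bounds obtained through the Littlestone dimension are at least exponential in that dimension [BLM20, GGKM21]. So even the information-theoretic version of Q1 needs an answer.

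> Q2. *Does every class with polynomial-length examples and concepts have polynomial list size?*

**Theorem 1.4 (Informal, see Theorem 3.1).** Every finite class $H\subseteq\{0,1\}^X$ satisfies $\mathrm{LR}(H)=O(\log^2|H|\log|X|)$.

**Optimal Lists in Polynomial Time.**

> Q3. *Can efficient learners attain the statistically optimal list size?*

**Theorem 1.5 (Informal, see Theorems 4.1 and 5.1).** For parities they can, and the optimum is $d+1$. Assuming subexponentially secure one-way functions, there is an efficiently replicably learnable class with $\mathrm{LR}\le2$ on which efficient learners need list size $d^{\Omega(1)}$.

**The Computational Landscape.** By Theorem 1.3, efficient list replicability occupies the same position as efficient replicability in the landscape of [KKVZ24]. In particular, their separation from online learning carries over to it.

**Caveats of the Transformation.** We do not know how to remove both the advice and the derandomization assumption in general. The running time is polynomial in $1/\alpha$, with an exponent that depends on the given learner. All learning guarantees concern the realizable setting.

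### 1.2 Related Work

**List Replicability.** Topological arguments show that $\mathrm{LR}$ is at least the VC dimension [CMY23] and at least a constant times the dual VC dimension [CCMY24]; see also [BHH+26a]. It is at most the sign-rank [BHH+25], which is exponential already for parities. It is also subadditive under products of classes [BHH+26b]. Our boosting theorem obtains additive growth across rounds that would ordinarily depend on one another.

**Randomness in Stability.** Hopkins and Moran [HM25] relate the number of shared bits to global stability. Zhang [Zha26] shows that finite lookup tables make very short shared seeds sufficient statistically. We also use a table of seeds, through Newman's argument [New91], and claim no novelty for that step. The table this argument gives grows with the sample size, and hence with $1/\alpha$, so it does not by itself bound $\mathrm{LR}$. Our main task is to remove that dependence while keeping polynomial time.

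**Parities.** After the partial progress in [KKVZ24], Noivirt, Sorrell and Tsfadia [NST26] gave an efficient replicable parity learner for all distributions. Our contribution here is to attain the exact optimal list size.

### 1.3 Notation

We write $Z=X\times\{0,1\}$ for the set of labeled examples. A distribution $P$ on $Z$ is *realizable* if its labels agree almost surely with some concept in the class. The error of $h$ is $\mathrm{err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\neq y]$. For a distribution $Q$ over hypotheses, put
$$e_Q(x,y)=\Pr_{h\sim Q}[h(x)\ne y].$$
We call $Q$ *$L$-concentrated* if some $L$ hypotheses have total mass at least $0.95$. Total variation distance is denoted $\mathrm{TV}$, and $\log$ has base two.

Efficient learners output circuits. Our upper bounds count distinct strings, and our lower bounds count distinct functions. An *efficient replicable learner* is a $\rho$-replicable $(\alpha,\beta)$-PAC learner running in time $\mathrm{poly}(d,1/\alpha,1/\beta,1/\rho)$. An *efficient list-replicable learner* runs in time $\mathrm{poly}(d,1/\alpha,\log(1/\beta))$ and has list size polynomial in $d$ alone.

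## 2 Efficient Replicability and List Replicability

**Theorem 2.1.** Let $\mathscr C=(\mathscr C_d)$ be a concept class over $\{0,1\}^d$.

(a) If $\mathscr C$ has an efficient replicable learner, then it has an efficient list-replicable learner with $\mathrm{poly}(d)$ bits of advice. With probability at least $1-2^{-d}$, a uniformly random advice string works simultaneously for all realizable distributions and all $\alpha,\beta$.

(b) If some language in $\mathsf E=\mathsf{DTIME}(2^{O(n)})$ requires circuits of size $2^{\Omega(n)}$ for all large $n$, then (a) holds without advice.

(c) If $\mathscr C$ has an efficient list-replicable learner, then it has an efficient replicable learner in which only $O(\log(d/\rho))$ of the coins need to be shared.

A table of seeds gives a short list at one fixed accuracy. The main step improves the accuracy while the lists only add.

**Theorem 2.2 (Boosting with Additive Lists).** Let $\eta\le2^{-10}$ be a power of two. Let $\mathcal W$ be an $m$-sample algorithm which, under every realizable $P$ over $\{0,1\}^d\times\{0,1\}$,

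(i) has expected error at most $\eta$, and

(ii) outputs one of $k$ hypotheses determined by $P$ with probability at least $0.98$.

Then for all $\alpha,\beta\in(0,1)$ there is an $(\alpha,\beta,20Tk)$-list-replicable learner, where
$$T=\left\lceil \frac{10\min\{\log(1/\alpha),\,d+1\}}{\log(1/\eta)}\right\rceil\le d+1 .$$
Its running time is polynomial in $d$, $k$, $1/\alpha$, $\log(1/\beta)$, $((m+2)/\eta)^T$ and the running time of $\mathcal W$.

In ordinary boosting, each distribution depends on the hypotheses chosen earlier. Thus $T$ rounds can produce $k^T$ outcomes.

We instead reweight an example by the *probability* that $\mathcal W$ misclassifies it. The resulting distributions $P_1,\dots,P_T$ depend on $P$ alone, and they play the role of the leaves in the lifting theorem of [KKVZ24]. We sample from them exactly by filtering, in the style of Schapire [Sch90], but we train a fresh hypothesis for every filtering decision and then discard it.

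Running $\mathcal W$ on a random $P_t$ gives a distribution concentrated on $Tk$ hypotheses, whose majority vote is accurate. We round the weights of this vote with a single offset. The proofs are in Appendices A and B.

## 3 List Replicability of Finite Classes

**Theorem 3.1.** If $X$ is finite, $H\subseteq\{0,1\}^X$ and $|X|,|H|\ge2$, then
$$\mathrm{LR}(H)=O(\log^2|H|\cdot\log|X|).$$

Without a time constraint, a single canonical reweighting $P^*$ suffices. We define it by a convex program. A Gibbs learner trained on $O(\log^2|H|)$ examples from $P^*$ is then likely to be correct at each point outside a set of $P$-mass $\alpha$. This number of examples does not depend on $\alpha$, so neither does the table of seeds. The proof is in Appendix C.

Let $v,v^*\geq1$ be the VC dimension and the dual VC dimension of $H$. Sauer's lemma gives $|H|\le(|X|+1)^v$. After merging points that no concept distinguishes, it also gives $|X|\le(|H|+1)^{v^*}$.

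**Corollary 3.2.** $\mathrm{LR}(H)=O(v^2\log^3|X|)$ and $\mathrm{LR}(H)=O(v^*\log^3|H|)$.

Since $\mathrm{LR}(H)=\Omega(v^*)$ [CCMY24], the dual VC dimension determines the list size of a finite class up to a factor $O(\log^3|H|)$. Theorem 3.1 also shows that list replicability cannot certify a sign-rank lower bound above $O(\log^3N)$ for an $N\times N$ matrix.

## 4 Efficient List Replicability: Parities

**Theorem 4.1.** Parities over $\mathbb F_2^d$ have a deterministic, proper, $(\alpha,\beta,d+1)$-list-replicable learner. It uses $O(d^4(d^2+\log(1/\beta))/\alpha^2)$ examples and polynomial time. No learner has list size $d$ for $\alpha=\beta=1/(3d+1)$.

The learner resembles the one-way sequence learner of [KKVZ24], which gives up a small quantile of the distribution and computes forward from a canonical point. Here forward computation is taking linear spans. In place of a quantile we use a subspace maximizing its mass minus $\lambda$ times its dimension. Such maximizers are classical, as the principal partition of a matroid [Nar97]. The proof is in Appendix D.

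## 5 Efficient and Statistical List Sizes

**Theorem 5.1.** Assume there are one-way functions with subexponential security against circuits. Then there are $k=d^{\Omega(1)}$ and a class over $\{0,1\}^d$ such that:

(a) its Littlestone dimension is at most $1$ and its list replicability number is at most $2$;

(b) it has an efficient list-replicable learner with list size $k+1$;

(c) for large $d$, no polynomial-time learner, even with advice, has list size $k$ for $\alpha=\beta=1/(3k+1)$.

Each positive example carries a commitment to $k$ labels. An unbounded learner opens it. An efficient learner must behave as if the labels were arbitrary, and then a topological lower bound applies. The proof is in Appendix E.

## 6 Conclusion

Shared randomness in efficient realizable learning can be traded for a polynomial list whose size does not depend on the accuracy. The statistically optimal list size, however, may be out of computational reach.

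Two questions remain. Can Theorem 2.1 be made uniform without an assumption? What is the exact growth of the largest list replicability number of an $N\times N$ sign matrix?

## A Useful Subroutines

We allow coins with rational biases. Simulating them with fair coins causes a negligible total variation error, which the slack in our constants absorbs.

### A.1 Rounding a Vote

The following procedure adapts the offset rounding of [ILPS22, DPVV23]. Fix integers $L\ge1$ and $J>40L$, and put
$$K=10L,\qquad \sigma=\frac1{8J},\qquad \Theta=\Big\{\frac j{2J}:0\le j<J\Big\}.$$
For a distribution $R$ over hypotheses, let $w_{R,\theta}(h)=\lfloor KR(h)+\theta\rfloor$. Call $\theta$ *$R$-safe* if no number $KR(h)+\theta$ is within $\sigma$ of a positive integer.

For a weight vector $w$, let $g_w$ be the circuit for
$$x\mapsto\mathbf 1\Big[\sum_hw(h)h(x)\ge K/2\Big],$$
written canonically by listing the support of $w$ in lexicographic order.

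**Algorithm 1: $\mathtt{Vote}(Q,L,\delta,J)$.**

1. Draw $\lceil2(K/\sigma)^2\ln(2/\delta)\rceil$ hypotheses from $Q$. Let $\hat Q$ be their empirical distribution.
2. In *list mode*, take the first $\hat Q$-safe $\theta\in\Theta$. In *shared mode*, draw $\theta\in\Theta$ uniformly with shared coins.
3. Return $g_w$ for $w=w_{\hat Q,\theta}$.

In list mode we always take $J=40L+1$.

**Lemma A.1.** For every distribution $Q$ over hypotheses there is a set $\Lambda(Q)$ of at most $20L$ hypotheses such that:

(a) in list mode, the output lies in $\Lambda(Q)$ with probability at least $1-\delta$;

(b) in shared mode, two runs agree with probability at least $1-2\delta-40L/J$;

(c) if $Q$ is $L$-concentrated, then every member of $\Lambda(Q)$ is correct on all $z$ with $e_Q(z)\le1/4$. With probability at least $1-\delta$, so is the output in either mode.

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality says that an empirical CDF from $n$ draws has uniform error above $t$ with probability at most $2e^{-2nt^2}$. Order the hypotheses lexicographically and take $t=\sigma/(2K)$. With probability at least $1-\delta$,
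$$|K\hat Q(h)-KQ(h)|\le\sigma\quad\text{for all }h.\tag{1}$$

**Replicability.** For any $R$, at most $4K$ offsets are unsafe. Indeed, $h$ can make an offset unsafe only if $KR(h)\ge1/4$, and there are at most $4K$ such $h$. Each spoils at most one offset, because distinct offsets differ by a number in $[4\sigma,1/2]$. Since $J>4K$, step 2 is well defined.

If (1) holds and $\theta$ is $Q$-safe or $\hat Q$-safe, then $w_{\hat Q,\theta}=w_{Q,\theta}$. Otherwise a positive integer would lie between $K\hat Q(h)+\theta$ and $KQ(h)+\theta$ for some $h$, and so within $\sigma$ of both. A union bound proves (b).

Let $\Lambda(Q)=\{g_{w_{Q,\theta}}:\theta\in\Theta\}$. As $\theta$ increases through $[0,1/2)$, each weight changes at most once, and only if $KQ(h)>1/2$. Fewer than $2K$ hypotheses satisfy this. Hence $|\Lambda(Q)|\le2K=20L$, which proves (a).

**Correctness.** Assume (1), fix any $\theta\in\Theta$, and write $w=w_{\hat Q,\theta}$. Every $h$ satisfies $|w(h)-KQ(h)|\le9/8$.

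Every $h$ also satisfies $|w(h)-KQ(h)|\le2KQ(h)$. This is clear if $w(h)=0$. Otherwise $KQ(h)\ge3/8$ and $-KQ(h)\le w(h)-KQ(h)\le5/8$.

Apply the first bound to the $L$ hypotheses carrying mass $0.95$, and the second to the rest:
$$\sum_h\Big|\frac{w(h)}K-Q(h)\Big|\le\frac{9L}{8K}+2(0.05)<\frac14 .$$
So $\sum_hw(h)h(x)/K$ differs from $\Pr_{h\sim Q}[h(x)=1]$ by less than $1/4$. Thus $g_w(x)=y$ whenever $e_Q(x,y)\le1/4$. Taking $\hat Q=Q$ covers the members of $\Lambda(Q)$. ∎

### A.2 Tables of Seeds

Let $\mathcal A$ be an $m$-sample algorithm. A *$\xi$-table* is a sequence of seeds $r_1,\dots,r_k$ such that, for all $S,S'\in Z^m$ and $(x,y)\in Z$, each of the events
$$\{r:\mathcal A(S;r)\ne\mathcal A(S';r)\},\qquad\{r:\mathcal A(S;r)(x)\ne y\}\tag{2}$$
has frequency in the table within $\xi$ of its probability. Let $\mathcal A^{\rm tab}$ run $\mathcal A$ with a uniformly random seed from the table.

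**Lemma A.2 (after [New91]).**

(a) For $k=\lceil(m+2)\ln|Z|/\xi^2\rceil$, independent random seeds form a $\xi$-table with probability at least $1-1/|Z|$.

(b) Fix a $\xi$-table of size $k$. If $\mathcal A$ is $\rho$-replicable under $P$, then some $k$ hypotheses contain the output of $\mathcal A^{\rm tab}$ under $P$ with probability at least $1-\rho-\xi$.

*Proof.* There are at most $2|Z|^{2m}$ events in (2). By Hoeffding's inequality, the failure probability in (a) is at most $4|Z|^{2m}e^{-2k\xi^2}\le4|Z|^{-4}\le1/|Z|$.

For (b), let $h_j$ be the most likely value of $\mathcal A(S;r_j)$ for $S\sim P^m$. Its probability is at least the collision probability $\Pr_{S,S'}[\mathcal A(S;r_j)=\mathcal A(S';r_j)]$. By the table property, the average of these collision probabilities over $j$ is at least $1-\rho-\xi$. ∎

## B Efficient Replicability and List Replicability

### B.1 Proof of Theorem 2.2

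Assume first that $\alpha\ge2^{-d-1}$.

**The canonical distributions.** Put $P_1=P$. Given $P_t$, let $Q_t$ be the output distribution of $\mathcal W$ on a sample from $P_t^m$, and define
$$a_t(z)=\eta+(1-\eta)e_{Q_t}(z),\qquad N_t=\mathbb E_{z\sim P_t}[a_t(z)],\qquad P_{t+1}(z)=\frac{P_t(z)a_t(z)}{N_t}.$$
Every $P_t$ has the same support as $P$, so it is realizable. By (i), $\eta\le N_t\le2\eta$.

Let $Q=\frac1T\sum_{t\le T}Q_t$. By (ii), some $Tk$ hypotheses carry $Q$-mass at least $0.98$.

**Correctness.** Since $P_{T+1}$ has total mass one,
$$\mathbb E_{z\sim P}\prod_{t\le T}a_t(z)=\prod_{t\le T}N_t\le(2\eta)^T .$$
By convexity, $\eta^{1-u}\le\eta+(1-\eta)u$ for $u\in[0,1]$. Hence $\prod_ta_t(z)\ge\eta^{T(1-e_Q(z))}$. Markov's inequality and $2\le\eta^{-1/10}$ give
$$P\{z:e_Q(z)>1/5\}\le(2\eta)^T\eta^{-4T/5}\le\eta^{T/10}\le\alpha.\tag{3}$$

**Sampling.** A draw from $P_1$ is an example from $P$. To draw from $P_{t+1}$, repeat the following trial until it accepts.

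1. Recursively draw $z$ and $m$ further examples from $P_t$, all independently.
2. Run $\mathcal W$ with fresh coins on the $m$ examples, obtaining $h$.
3. Accept $z$ if $h$ misclassifies it. Otherwise accept it with probability $\eta$.

Given $z$, a trial accepts with probability $a_t(z)$. So the accepted example has distribution exactly $P_{t+1}$. To draw from $Q$, pick $t\in[T]$ uniformly and run $\mathcal W$ on $m$ draws from $P_t$.

Charge one unit for each example from $P$ and each run of $\mathcal W$. Let $c_t$ be the expected cost of a draw from $P_t$. Then $c_1=1$, and Wald's identity gives
$$c_{t+1}=\frac{(m+1)c_t+1}{N_t}\le\frac{m+2}{\eta}\,c_t .$$
A draw from $Q$ therefore has expected cost at most $((m+2)/\eta)^T$.

Stop the sampler, and return the zero hypothesis, if its cost would exceed $M=100((m+2)/\eta)^T$. By Markov's inequality, the resulting distribution $Q'$ satisfies $\mathrm{TV}(Q,Q')\le0.01$.

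**List replicability.** The distribution $Q'$ is determined by $P$ and the parameters, and it is $Tk$-concentrated. By (3), $e_{Q'}\le1/4$ outside a set of $P$-mass at most $\alpha$. Run $\mathtt{Vote}$ on $Q'$ in list mode with $L=Tk$ and $\delta=\beta$. Lemma A.1 gives the claimed list size, accuracy and confidence. The number of draws from $Q'$ is $\mathrm{poly}(Tk)\log(2/\beta)$, and each costs at most $M$.

**Very small $\alpha$.** Suppose $\alpha<2^{-d-1}$, and put $\kappa=\alpha2^{-d}$. For a realizable $R$, define the distribution
$$R^\flat(z)\propto\min\{R(z),\kappa\}.$$
The support of $R$ has at most $2^d$ points, so the normalizer lies in $[\kappa,2^d\kappa]$. Every $z$ with $P(z)\ge\kappa$ therefore has $P^\flat(z)\ge2^{-d}$. A set of $P^\flat$-mass at most $2^{-d-1}$ contains no such point, so its $P$-mass is at most $2^d\kappa=\alpha$. It thus suffices to apply the construction to $P^\flat$ with accuracy $2^{-d-1}$.

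For each draw of a hypothesis, form a fresh empirical distribution $\hat P$ from $n=\lceil2^d(100M/\kappa)^2\rceil$ examples. Feed the truncated sampler from $\hat P^\flat$. We have
$$\mathrm{TV}(\hat P^\flat,P^\flat)\le\|\hat P-P\|_1/\kappa,\qquad\mathbb E\|\hat P-P\|_1\le\sqrt{2^d/n}.$$
The sampler uses at most $M$ examples, so this changes its output distribution by at most a further $0.01$. The concentration is still at least $0.96$, and the error threshold in (3) rises to at most $0.22$. Lemma A.1 applies as before. Since $2^d<1/\alpha$, the extra time is polynomial in $M$ and $1/\alpha$. ∎

### B.2 Proof of Theorem 2.1

**(a)** Let $\eta$ be the largest power of two not exceeding $\min\{2^{-10},1/d\}$. Let $\mathcal A$ be the replicable learner with accuracy $\eta/4$, confidence $\eta/4$ and $\rho=0.01$. Its expected error is at most $\eta/2$. Its sample size $m$ and its running time are $\mathrm{poly}(d)$.

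The advice is an $(\eta/2)$-table. By Lemma A.2(a), $k=\mathrm{poly}(d)$ random seeds form one with probability at least $1-2^{-d}$. The table property does not refer to $P$, $\alpha$ or $\beta$.

Put $\mathcal W=\mathcal A^{\rm tab}$. The second family of events in (2) gives condition (i) of Theorem 2.2, and Lemma A.2(b) gives condition (ii). The list size is at most $20(d+1)k$.

Since $d\le1/\eta$, there is a constant $b$ with $(m+2)/\eta\le\eta^{-b}$. Therefore
$$\Big(\frac{m+2}\eta\Big)^T\le\eta^{-bT}\le(\eta^{-1}\alpha^{-10})^b=\mathrm{poly}(d,1/\alpha).$$

**(b)** Under the assumption, [IW97] gives a $\mathrm{poly}(s)$-time construction of a multiset of $s$-bit strings that approximates, within $1/s$, the acceptance probability of every circuit of size $s$. With $S,S',x,y$ hardwired, each event in (2) is decided by a circuit of size $\mathrm{poly}(d)$. A large enough $s=\mathrm{poly}(d)$ gives an explicit $(\eta/2)$-table of polynomial size.

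**(c)** Let $Q$ be the output distribution of the list-replicable learner, run with accuracy and confidence $\alpha/20$, and let $L$ be its list size. For realizable $P$, the distribution $Q$ is $L$-concentrated and $\mathbb E_P[e_Q]\le\alpha/10$. Hence $P\{e_Q>1/4\}\le\alpha$.

Run $\mathtt{Vote}$ in shared mode with $\delta=\min\{\beta,\rho/4\}$ and with $J$ the least power of two above $80L/\rho$. Lemma A.1(c) gives accuracy. Lemma A.1(b) gives $\rho$-replicability under every distribution, realizable or not. Only the $\log J$ bits of the offset need to be shared. ∎

## C Proof of Theorem 3.1

Fix $\alpha\in(0,1)$ and put $\lambda=20\ln|H|$. For a distribution $R$ on $Z$, let $\mu_R(h)\propto e^{-\lambda\,\mathrm{err}_R(h)}$ be the Gibbs distribution on $H$.

**The canonical distribution.** Define
$$\Psi(R)=\frac1\lambda\ln\sum_{h\in H}e^{-\lambda\,\mathrm{err}_R(h)}+\frac1{40}\sum_zR(z)^2 .$$
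This function is strictly convex, with partial derivatives $-e_{\mu_R}(z)+R(z)/20$. Let $P^*$ be its unique minimizer over the distributions $R$ satisfying $R\le P/\alpha$ pointwise.

**Lemma C.1.** The map $P\mapsto P^*$ is uniformly continuous. If $P$ is realizable and $\mu=\mu_{P^*}$, then $P\{e_\mu>1/10\}<\alpha$.

*Proof.* Let $R$ be feasible for $P$. Truncating it at $P'/\alpha$ removes mass at most $\|P-P'\|_1/\alpha$. This mass can be restored below the new caps, since they sum to $1/\alpha>1$. So the compact feasible set varies continuously with $P$ in Hausdorff distance. By Berge's maximum theorem the unique minimizer is continuous in $P$, and the simplex is compact.

Now let $P$ be realizable. Then so is $P^*$, and the normalizer $N$ of $\mu$ is at least $1$. The entropy of $\mu$ equals $\lambda\,\mathbb E_{P^*}[e_\mu]+\ln N$ and is at most $\ln|H|$. Thus $\mathbb E_{P^*}[e_\mu]\le1/20$. By first-order optimality, every feasible $R$ satisfies
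$$\mathbb E_R[e_\mu]\le\mathbb E_{P^*}[e_\mu]+\tfrac1{20}\langle P^*,R-P^*\rangle\le\tfrac1{10}.$$
If $\{e_\mu>1/10\}$ had $P$-mass at least $\alpha$, then $P$ conditioned on this set would be feasible and would violate the inequality. ∎

**The base learner.** We combine the Gibbs distribution with correlated sampling, a standard route to replicability [BGH+23, KKMV23].

**Lemma C.2.** If $\hat R$ is the empirical distribution of $m\ge\lambda^2$ draws from $R$, then $\mathbb E\,\mathrm{TV}(\mu_{\hat R},\mu_R)\le\lambda/\sqrt m$.

*Proof.* Put $Y_h=\lambda(\mathrm{err}_R(h)-\mathrm{err}_{\hat R}(h))$, so that $\mu_{\hat R}(h)\propto\mu_R(h)e^{Y_h}$. Normalizing a nonnegative vector at most doubles its $\ell_1$ distance to a probability vector. Hence
$$\mathrm{TV}(\mu_{\hat R},\mu_R)\le\sum_h\mu_R(h)\,|e^{Y_h}-1|.$$
Hoeffding's lemma gives $\mathbb Ee^{2Y_h}\le e^{\lambda^2/(2m)}$, and Jensen's inequality gives $\mathbb Ee^{Y_h}\ge1$. So $\mathbb E(e^{Y_h}-1)^2\le e^{\lambda^2/(2m)}-1\le\lambda^2/m$. Apply Cauchy–Schwarz. ∎

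Correlated sampling [KT02] uses a seed to draw exactly from any given distribution on a finite set. Draws from $\mu$ and $\mu'$ with the same seed differ with probability at most $2\,\mathrm{TV}(\mu,\mu')$.

Let $\mathcal A$ take $m=\lceil(400\lambda)^2\rceil$ examples and draw in this way from the Gibbs distribution of their empirical distribution. By Lemma C.2 and the triangle inequality, $\mathcal A$ is $0.01$-replicable under every distribution. By Lemma A.2(a), it has a $0.01$-table of size
$$k=O(m\log|Z|)=O(\log^2|H|\log|X|).$$

**Correctness and list replicability.** Let $Q$ be the output distribution of $\mathcal A^{\rm tab}$ under $P^*$. By Lemma A.2(b), some $k$ hypotheses carry mass at least $0.98$. By Lemma C.2 and the table property, $e_Q\le e_{\mu_{P^*}}+0.02$ pointwise.

To approximate a draw from $Q$, form an empirical distribution $\hat P$ from a fresh sample and run $\mathcal A^{\rm tab}$ on $m$ draws from $\hat P^*$. By uniform continuity, one finite sample size ensures for all $P$ that the resulting distribution $Q'$ satisfies $\mathrm{TV}(Q,Q')\le0.01$.

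Thus $Q'$ is $k$-concentrated, and $P\{e_{Q'}>1/4\}<\alpha$ by Lemma C.1. Lemma A.1 gives an $(\alpha,\beta,20k)$-list-replicable learner. The number $k$ depends on neither $\alpha$ nor $\beta$. ∎

## D Parities

### D.1 A Topological Lemma

We need a discretized form of the lower-bound arguments of [CMY23, DPVV23]. Fix distinct points $x_0,\dots,x_k$. For $v\in[-1,1]^k$, let $P_v$ put mass $|v_i|/k$ on $(x_i,\mathbf 1[v_i>0])$ for each $i\in[k]$, and the remaining mass on $(x_0,0)$. Then $\mathrm{TV}(P_u,P_v)\le\|u-v\|_\infty$.

Fix an $n$-sample algorithm, and let $p_v(y)$ be the probability that its output $h$ under $P_v$ satisfies $(h(x_1),\dots,h(x_k))=y$. Say that $y\in\{0,1\}^k$ *fits* $v$ if $y_i=1$ whenever $v_i=1$, and $y_i=0$ whenever $v_i=-1$. Let $\mathcal G$ be the grid of points in $[-1,1]^k$ whose coordinates are multiples of $\varepsilon=1/(3n(k+1)^2)$.

**Lemma D.1.**

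(a) There is $v\in\mathcal G$ such that every $y$ fitting $v$ has $p_v(y)<1/(k+\frac23)$.

(b) If the algorithm is $(\alpha,\beta,k)$-list-replicable under $P_v$ with $\alpha=\beta=1/(3k+1)$, then some $y$ fitting $v$ has $p_v(y)\ge1/(k+\frac13)$.

*Proof.* (a) Suppose not, and choose for each $v\in\mathcal G$ a fitting $y(v)$ with $p_v(y(v))\ge1/(k+\frac23)$. Let $U_y$ be the union of the closed $\ell_\infty$ balls of radius $\varepsilon/2$ around the grid points with $y(v)=y$. These sets cover the cube, and none meets two opposite faces.

Lebesgue's covering theorem states that any such finite closed cover of a $k$-dimensional cube has a point $u$ lying in $k+1$ of its sets. Each of the $k+1$ corresponding patterns satisfies
$$p_u(y)\ge\frac1{k+2/3}-n\varepsilon>\frac1{k+1}.$$
Their probabilities sum to more than one, a contradiction.

(b) Some member of the list has probability at least $(1-\beta)/k=1/(k+\frac13)$. Its error is below $1/k$, so its pattern fits $v$. ∎

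### D.2 Proof of Theorem 4.1

For the lower bound, take $k=d$, $x_0=0$ and $x_i$ the $i$-th standard basis vector. Every $P_v$ is realizable by a parity, so Lemma D.1 excludes list size $d$.

For the upper bound, view examples as vectors in $\mathbb F_2^{d+1}$. They lie in the graph $\Gamma$ of the target parity, a subspace of dimension $d$. For a distribution $R$ on $\Gamma$, a number $\lambda>0$ and a subspace $U\subseteq\mathbb F_2^{d+1}$, put
$$f_{R,\lambda}(U)=R(U)-\lambda\dim U.$$
Every maximizer lies in $\Gamma$, since intersecting with $\Gamma$ preserves mass. Let $\Delta=\alpha/(2d(d+2))$.

**Algorithm 2.**

1. Form the empirical distribution $\hat P$ of $n=O((d^2+\log(1/\beta))/\Delta^2)$ examples.
2. For $j=1,\dots,d+2$, compute a maximizer $V_j$ of $f_{\hat P,2j\Delta}$.
3. Take the first $j$ with $\dim V_j=\dim V_{j+1}$, and put $V=V_j$.
4. Return the lexicographically first parity consistent with $V$.

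**Running time.** For a set $I$ of sample indices, the function $\lambda\,\mathrm{rank}(I)-|I|/n$ is submodular. It can therefore be minimized in deterministic polynomial time [GLS81]. The span of a minimizing set maximizes $f_{\hat P,\lambda}$. Step 4 is Gaussian elimination.

Adding the optimality inequalities for $V_j$ and $V_{j+1}$ shows that $\dim V_j\ge\dim V_{j+1}$. These $d+2$ dimensions lie in $\{0,\dots,d\}$, so step 3 succeeds.

**List replicability.** The subspaces $V_j$ and $V_{j+1}$ both have maximum empirical mass for their common dimension. So $V$ is a maximizer at both $\lambda-\Delta$ and $\lambda+\Delta$, where $\lambda=(2j+1)\Delta\le\alpha/d$.

Write $f=f_{\hat P,\lambda}$ and let $U\ne V$. Optimality at these two values gives
$$f(U+V)\le f(V)-\Delta\big(\dim(U+V)-\dim V\big),$$
$$f(U\cap V)\le f(V)-\Delta\big(\dim V-\dim(U\cap V)\big).$$
Since $U\cup V\subseteq U+V$ and dimension is modular, we also have
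$$f(U)+f(V)\le f(U+V)+f(U\cap V).$$
As $\dim(U+V)>\dim(U\cap V)$, these inequalities give $f(U)\le f(V)-\Delta$.

There are at most $2^{(d+1)^2}$ subspaces. By Hoeffding's inequality, with probability at least $1-\beta$ all of them satisfy $|\hat P(U)-P(U)|<\Delta/2$. On this event, $V$ is the *unique* maximizer of $f_{P,\lambda}$.

A unique maximizer is the unique subspace of largest $P$-mass in its dimension. Hence at most $d+1$ subspaces are unique maximizers of $f_{P,\lambda}$ for some $\lambda\in(0,\alpha/d]$. Their images under step 4 form the list.

**Correctness.** Each such subspace has $P$-mass at least $f_{P,\lambda}(\Gamma)=1-\lambda d\ge1-\alpha$. A parity consistent with it has error at most $\alpha$. ∎

## E Proof of Theorem 5.1

By [HILL99], the assumption gives a constant $\gamma\in(0,1)$ and a polynomial-time generator $G:\{0,1\}^\ell\to\{0,1\}^{3\ell}$. For large $\ell$, circuits of size $2^{\ell^\gamma}$ distinguish its output from uniform with advantage at most $2^{-\ell^\gamma}$. Put $k=\lfloor\ell^{\gamma/2}\rfloor$.

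We use Naor's commitment [Nao91]. Call $a\in\{0,1\}^{3\ell}$ *binding* if $a\ne G(s)\oplus G(s')$ for all $s,s'$. All but a $2^{-\ell}$ fraction of strings are binding. A *tag* for $u\in\{0,1\}^k$ is a string
$$t=\big(a,\ G(s_1)\oplus u_1a,\ \dots,\ G(s_k)\oplus u_ka\big).$$
If $a$ is binding, then $t$ determines $u$.

The domain consists of pairs $(t',i)$, where $t'$ has the length of a tag and $0\le i\le k$. For each tag $t$ with binding $a$, the class contains the concept
$$c_t(t',i)=\mathbf 1[t'=t,\ i\ge1,\ u_i=1].$$
Examples have $d=O(k\ell)$ bits, so $k=d^{\Omega(1)}$. Unused encodings are labeled $0$, and other dimensions are handled by padding.

**(a)** One positive example determines the target. So predicting $0$ until the first mistake makes at most one mistake, and the Littlestone dimension is at most $1$.

The unbounded learner draws $\lceil\ln(1/\beta)/\alpha\rceil$ examples. It returns the target if one of them is positive, and the zero hypothesis otherwise. If the zero hypothesis has error above $\alpha$, it is returned with probability at most $\beta$. Thus $\mathrm{LR}\le2$.

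**(b)** A realizable $P$ has at most $k$ positive points. Let $\tau=\alpha/(3k(k+1))$, and estimate their masses within $\tau$ with confidence $1-\beta$. Unseen points have estimate zero.

Each estimate is within $\tau$ of at most one of the thresholds $3\tau,6\tau,\dots,3(k+1)\tau$. Choose a threshold $\theta$ farther than $\tau$ from every estimate. Return the indicator of the positive points whose estimates exceed $\theta$, written canonically.

These are exactly the positive points of true mass above $\theta$. There are at most $k+1$ such sets, and each has error at most $k\theta\le\alpha$.

**(c)** Suppose a polynomial-time learner has list size $k$ for infinitely many $\ell$. For any string $t$ of tag length, apply Section D.1 with $x_i=(t,i)$, and call the distributions $P_{t,v}$. The grid $\mathcal G$ does not depend on $t$, and $|\mathcal G|=2^{O(k\log\ell)}$.

For $v\in\mathcal G$, define a test $D_v(t)$. It runs the learner repeatedly on samples from $P_{t,v}$, and accepts if every pattern fitting $v$ has empirical frequency below $1/(k+\frac12)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathrm{poly}(\ell)$ repetitions distinguish the two cases of Lemma D.1 with error at most $2^{-\ell}$. So $D_v$ is a randomized circuit of polynomial size.

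By Lemma D.1(a), for every $t$ some $D_v$ accepts with probability at least $1/2$. By averaging, one fixed $D_v$ accepts a uniformly random $t$ with probability at least $1/(2|\mathcal G|)$.

Put $u_i=\mathbf 1[v_i>0]$, and let $t$ be a tag for $u$ with uniformly random $a,s_1,\dots,s_k$. If $a$ is binding, then $P_{t,v}$ is realizable by $c_t$. By Lemma D.1(b), $D_v$ therefore accepts this $t$ with probability at most $2\cdot2^{-\ell}$.

Replacing the $k$ outputs of $G$ by uniform strings, one at a time, turns this tag into a uniform string. The security of $G$ gives
$$\frac1{2|\mathcal G|}\le2\cdot2^{-\ell}+k\,2^{-\ell^\gamma}.$$
This fails for large $\ell$, because $\log|\mathcal G|=O(k\log\ell)=o(\ell^\gamma)$. ∎
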